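# Efficient Likelihood Estimation of Logit, Probit and Extreme-Value Ordinal Models with Any Number of Classes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An ordinal ranking model has one threshold per class boundary. When classes are numerous and rare, there can be as many thresholds as observations, and classical likelihood theory does not apply. For continuous labels, the available theory of the maximum likelihood estimator requires censoring the tails. We prove that no censoring, binning or penalty is needed. We consider i.i.d. data from a correctly specified cumulative link model, with a smooth log-concave link from a class containing the logit, probit and extreme-value links. The features are sub-Gaussian and nondegenerate, with dimension at most a small power of the sample size $N$. The coefficient vector is bounded, and the label is not almost constant. Under these conditions the maximum likelihood coefficients are asymptotically normal and attain the information bound, uniformly over the number of classes and their frequencies. The label may be discrete, continuous or mixed. In fixed dimension, the remainder of the efficient expansion is at most $N^{-5/8+o(1)}$, and one-shot averaging over up to $N^{1/5-\gamma}$ blocks remains efficient for any $\gamma>0$, even when blocks miss classes.

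## KEYWORDS

Ordinal Ranking, Rare Labels, Semiparametric Efficiency, Divide-and-Conquer

## 1 INTRODUCTION

Tang et al. [13] train ordinal ranking models by fitting blocks of data separately and merging the fits. Their goal is to match the efficiency of full-data maximum likelihood, and their theory keeps the number of classes fixed. They leave open the case of very many classes, where a block may miss rare labels and some of its parameters become unidentifiable.

That question conceals a more basic one: is the full-data likelihood estimator itself efficient in this regime? If each label occurs once, it fits $N-1$ thresholds to $N$ observations. The threshold spacings are then not consistently estimated, and the extreme thresholds diverge.

This estimator is used in practice for continuous outcomes [8]. Li, Tian, Zeng and Shepherd [6] prove its efficiency after censoring the outcome at two fixed bounds. They state that their theory does not cover the uncensored estimator, because its thresholds have unbounded range.

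We settle this problem for the standard log-concave links, with a single bound covering every label distribution that is not almost constant. Our contributions, all under conditions (C1)–(C3) of Section 5, are:

- We give a finite-sample efficient expansion for the maximum likelihood coefficients. Its constants do not depend on the number of classes or on the smallest class probability. Features may be unbounded, and their dimension may grow as a small power of $N$.
- We bound the error of the fitted conditional distribution over the whole label range, averaged over the features. We also prove efficiency of non-extreme thresholds and validity of likelihood ratio tests.
- We show that each block may simply fit the labels it sees. Averaging the fits is efficient for polynomially many blocks.

## 2 RELATED WORK

With a fixed number of classes, cumulative link models are regular parametric models [9], and averaging block estimates is well understood [18]. The method of [13] uses the reduction of Li and Lin [7], which turns each instance into several binary instances. These copies are dependent, so with more than two classes the expanded loss is a composite likelihood. We study the ordinal likelihood itself, which defines the efficiency bound.

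With continuous labels the model is the semiparametric linear transformation model. Likelihood theory on a bounded follow-up interval was developed by Murphy, Rossini and van der Vaart [10] and by Zeng and Lin [17]. The closest result is [6]. It assumes bounded features, fixed dimension, a smooth transformation and two-sided censoring, and it also proves weak convergence of the threshold process between the censoring bounds. Bickel and Ritov [2] and Hoff and Basu [4] study rank likelihoods. These integrate over latent values and so define different estimators.

Our proof follows the efficient score equation approach [15, Chapter 25; 11]. The least favorable direction in transformation models is known to solve a Sturm–Liouville equation [1, 5], and we use a discrete version of it. The main step replaces the derivatives in that equation by secants between the true and fitted models. This is in the spirit of Holmgren's duality argument for differential equations. It cancels the threshold error exactly, so no quadratic remainder has to be controlled in the tails.

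## 3 ORDINAL LIKELIHOOD WITH ARBITRARY LABELS

We observe $N$ independent copies of $(x,Y)$, where $x\in\mathbb R^D$ and

$$Y=H(Z),\qquad Z=x^\top\beta_0+\varepsilon. \tag{1}$$

The error $\varepsilon$ is independent of $x$, with known distribution function $G$ and density $g$. The function $H$ is unknown and nondecreasing, and is otherwise arbitrary. With $a(y)=\sup\{z:H(z)\le y\}$,

$$P(Y\le y\mid x)=G(a(y)-x^\top\beta_0).$$

Write $P_0$ for the true law, $P_N$ for the empirical measure, $F$ for the distribution function of $Y$, and $f_Z$ for the density of $Z$.

Let $y_1<\dots<y_K$ be the distinct observed labels, and let $Y_i=y_{k(i)}$. The estimator $(\hat\beta,\hat a)$ maximizes

$$\mathcal L(\beta,a)=\sum_{i=1}^N\log\{G(a_{k(i)}-x_i^\top\beta)-G(a_{k(i)-1}-x_i^\top\beta)\} \tag{2}$$

over $\beta$ and $-\infty=a_0<a_1<\dots<a_K=\infty$. Set $\hat a(y)=\hat a_k$ for $y_k\le y<y_{k+1}$. Set it to $-\infty$ below $y_1$ and to $+\infty$ from $y_K$ onward. The profile likelihood is $\mathrm{pl}(\beta)=\max_a\mathcal L(\beta,a)$.

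To state the efficiency bound, let $\psi=-g'/g$. The score for $\beta$ is $\ell=x\,E[\psi(\varepsilon)\mid Y,x]$. For a bounded Lipschitz function $\chi$, moving each threshold from $a$ to $a+t\chi(a)$ gives the score

$$E[\chi'(Z)-\chi(Z)\psi(\varepsilon)\mid Y,x].$$

Let $\mathcal T$ be the closed span of these scores in $L^2(P_0)$, with orthogonal projection $\Pi$. The efficient score and information are

$$\ell^*=\ell-\Pi\ell,\qquad I=P_0(\ell^*\ell^{*\top}).$$

For finitely many classes, $I^{-1}$ is the Cramér–Rao bound for $\beta$ with unknown thresholds. In general it is the semiparametric bound [1].

For thresholds, put $\nu_y=\Pi 1\{Y\le y\}$ and

$$\xi_y=\{\nu_y-P_0(\nu_y\ell)^\top I^{-1}\ell^*\}/f_Z(a(y)).$$

This function lies in the tangent space, is orthogonal to $\ell$, and has inner product $\chi(a(y))$ with the score generated by $\chi$. It is therefore the efficient influence function for $a(y)$.

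## 4 DIVIDE AND CONQUER WITH MISSING CLASSES

Split the sample, independently of its values, into $M$ blocks of size $n=N/M$. Block $m$ maximizes (2) using only the labels that occur in it, and obtains $(\hat\beta_m,\hat a_m)$. If no maximizer exists, it returns zeros. The merged estimates are

$$\bar\beta=\frac1M\sum_m\hat\beta_m,\qquad \bar a(y)=\frac1M\sum_m\hat a_m(y). \tag{3}$$

We use $\bar a(y)$ for non-extreme $y$. The step function $\hat a_m$ is defined at $y$ even if block $m$ never saw that label. Estimating $\beta_0$ takes $D$ numbers from each block, whatever the number of classes.

## 5 THEORETICAL RESULTS

Fix constants $L,\sigma>0$ and $0<\lambda<1/2$.

**(C1)** The density $g$ is positive and $C^3$, with $\psi'>0$ and $|\psi''|\le L\psi'$.

**(C2)** $\|\beta_0\|\le\sigma$, $\mathrm{Cov}(x)\succeq\lambda I_D$, and $E\exp\{(u^\top x)^2/\sigma^2\}\le2$ for all unit vectors $u$.

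**(C3)** Some $y$ satisfies $\lambda\le F(y)\le1-\lambda$.

Condition (C1) holds for the logit link ($\psi(t)=\tanh(t/2)$), the probit link ($\psi(t)=t$), the complementary log-log link ($\psi(t)=e^t-1$) and its reflection. Condition (C3) is the only restriction on the labels.

**Theorem 5.1.** *Assume model (1) and (C1)–(C3). There are constants $c,C,N_0>0$, depending only on $G,\sigma,\lambda$, with the following property. Let $N\ge N_0$, $D\le N^c$ and $\Lambda=D^Ce^{C\sqrt{\log N}}$. Then $\Lambda\le N^{1/100}$, and with probability at least $1-N^{-2}$ a maximizer of (2) exists and every maximizer satisfies*

$$\|\hat\beta-\beta_0-I^{-1}P_N\ell^*\|\le\Lambda N^{-5/8}, \tag{4}$$

$$\sup_y E_x\left|G(\hat a(y)-x^\top\hat\beta)-G(a(y)-x^\top\beta_0)\right|\le\Lambda N^{-1/2}. \tag{5}$$

*For each $y$ with $\lambda\le F(y)\le1-\lambda$, with probability at least $1-N^{-2}$,*

$$|\hat a(y)-a(y)-P_N\xi_y|\le\Lambda N^{-5/8}. \tag{6}$$

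**Theorem 5.2.** *Consider any sequence of models satisfying (1) and (C1)–(C3), with $G,\sigma,\lambda$ fixed and $D\le N^c$. The function $H$ may change arbitrarily with $N$.*

1. *For deterministic unit vectors $u$, $\sqrt N\,u^\top(\hat\beta-\beta_0)/(u^\top I^{-1}u)^{1/2}\to\mathcal N(0,1)$ in distribution.*
2. *The matrix $\hat I$ with columns $-N^{-1/2}\nabla\mathrm{pl}(\hat\beta+N^{-1/2}e_i)$ satisfies $\|\hat I-I\|\to0$ in probability.*
3. *The likelihood ratio statistic for a true linear hypothesis on $\beta$, of fixed codimension $q$, converges in distribution to $\chi^2_q$.*

**Theorem 5.3.** *Assume (1) and (C1)–(C3), with $n\ge N_0$ and $D\le n^c$. With probability at least $1-(M+1)n^{-2}$,*

$$\|\bar\beta-\hat\beta\|\le2\Lambda n^{-5/8}.$$

*The same holds for $|\bar a(y)-\hat a(y)|$ at each $y$ with $\lambda\le F(y)\le1-\lambda$. Both differences are $o_P(N^{-1/2})$ if $D=N^{o(1)}$ and $M\le N^{1/5-\gamma}$ for a fixed $\gamma>0$.*

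For a fixed model with continuous labels, Theorem 5.1 gives joint asymptotic normality and efficiency of the uncensored estimator of the coefficients and finitely many non-extreme thresholds. Theorem 5.2 shows that inference on the coefficients remains valid at every level of discreteness between binary and continuous labels. The proofs are in the Appendix.

## 6 DISCUSSION

For the coefficients, rare labels need no special treatment. Individual threshold spacings may be estimated badly, but the likelihood equations cancel their effect.

We do not claim that the exponent $5/8$, the range of $D$ or the range of $M$ is optimal. The link must be correctly specified and satisfy (C1), which excludes the Cauchy link. Extreme thresholds are controlled only on the probability scale (5). Our variance estimate uses differences of the profile score, and we do not analyze the observed Hessian.

## APPENDIX: PROOFS

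### A.1 Preliminaries

Constants depend only on $G,\sigma,\lambda$. We write $u\lesssim v$, or $u=O^*(v)$, if $|u|\le D^Ce^{C\sqrt{\log N}}v$. The exponent $c$ in $D\le N^c$ is chosen last, so that each of the finitely many such factors below is at most $N^{1/100}$ for large $N$. The norm of $L^2(P_0)$ is $\|\cdot\|_2$.

Let $V=\log(\max g/g)$, so $V'=\psi$. Integrate $|\psi''|\le L\psi'$ twice from the mode. Since $V$ grows at least linearly, this gives $\psi'+|\psi|\le C(1+V)$. Hence $\psi(\varepsilon)$ has all moments, and $g$ and $g'$ are bounded.

Take $\Omega_0=\{V\le C\log N\}$, $R=C\sqrt{\log N}$ and

$$\mathcal X=\{x:|x^\top\beta_0|\le R-1,\ \|x\|\le R\sqrt D\},$$

with constants large enough that $P(\varepsilon\notin\Omega_0)$ and $P(x\notin\mathcal X)$ are below $N^{-16}$. Let $\Omega$ be the $R$-neighborhood of $\Omega_0$. It is an interval on which $|t|\le C\log N$.

Let $\mathcal B=\{\beta:\|\beta-\beta_0\|\le1/(R\sqrt D)\}$. For $x\in\mathcal X$ and $\beta\in\mathcal B$, the score $s=x^\top\beta$ satisfies $|s|\le R$.

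Because $\log\psi'$ is Lipschitz, $\psi'$ and $|\psi|$ are $O^*(1)$ within distance $2R+1$ of $\Omega_0$. Also $G(t)\ge g(t)\int_0^1e^{-v\sup_{[t-1,t]}|\psi|}dv$, and similarly for $1-G$. Thus the hazards $r_-=g/G$ and $r_+=g/(1-G)$, and their derivatives, are $O^*(1)$ within distance $2R$ of $\Omega_0$.

Let $\mathcal E$ be the event that:

- all $x_i\in\mathcal X$ and all $Z_i\in\Omega$;
- every interval of $Z$-probability at least $C\log N/N$ contains some $Z_i$.

A union bound gives $P(\mathcal E)\ge1-N^{-3}$. On $\mathcal E$, (C3) gives $K\ge2$.

The function $\mathcal L$ is jointly concave because $g$ is log-concave [12]. Every class in (2) is nonempty, so for each $\beta$ an interior maximizer $\hat a(\beta)$ exists. The concave function $\mathrm{pl}$ is touched from below at $\beta$ by the smooth function $\mathcal L(\cdot,\hat a(\beta))$. It is therefore differentiable, with gradient $\nabla_\beta\mathcal L(\beta,\hat a(\beta))$.

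**Lemma A.1.** *On $\mathcal E$, for $\beta\in\mathcal B$, all finite thresholds $\hat a_k(\beta)$ lie in $\Omega$.*

*Proof.* Define

$$A(w,v)=\frac{g(w)}{G(w)-G(w-v)},\qquad B(w,v)=\frac{g(w)}{G(w+v)-G(w)}.$$

Both decrease in $v\in(0,\infty]$. Since $1/A=\int_0^ve^{V(w)-V(w-t)}dt$, $A$ strictly decreases in $w$. Likewise $B$ strictly increases in $w$. The likelihood equation for $a_k$ is

$$\sum_{k(i)=k}A(\hat a_k-s_i,\hat a_k-\hat a_{k-1})=\sum_{k(i)=k+1}B(\hat a_k-s_i,\hat a_{k+1}-\hat a_k).$$

Let $\alpha_k=G^{-1}(P_N1\{Y\le y_k\})$, which lies in $\Omega_0$ for $1\le k<K$. Suppose $\hat a_k-\alpha_k$ is largest at $k$ and exceeds $R$. Then

$$\hat a_k-s_i>\alpha_k,\qquad \hat a_k-\hat a_{k-1}\ge\alpha_k-\alpha_{k-1},\qquad \hat a_{k+1}-\hat a_k\le\alpha_{k+1}-\alpha_k.$$

The left side of the equation is then below $Ng(\alpha_k)$, and the right side is above it. This is a contradiction. The bound $\hat a_k-\alpha_k\ge-R$ is symmetric. ∎

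### A.2 Scores with prescribed jumps

Any cuts $y_1<\dots<y_{K-1}$ partition all possible labels into classes $(y_{k-1},y_k]$, with unbounded first and last classes. A *step function* $f(k,x)$ depends on the label only through its class and vanishes for $x\notin\mathcal X$. Put $\partial f_k=f(k,\cdot)-f(k+1,\cdot)$. Call $f$ *tame* if

$$\sup|f|+\sum_k\sup_x|\partial f_k|\lesssim1.$$

A product of two tame functions is tame. Below, $\mathbb E$ integrates over $x\in\mathcal X$ under the true feature law.

Given $(a,\beta)$, let $I_k=(a_{k-1},a_k]$ and $p_k=G(a_k-s)-G(a_{k-1}-s)$. Let $P_{a,\beta}$ be the resulting law of class and features, using the true feature law. The score in direction $(\phi,h)\in\mathbb R^{K-1}\times\mathbb R^D$ is the step function

$$S_{\phi,h}(k,x)=\frac{g(a_k-s)(\phi_k-h^\top x)-g(a_{k-1}-s)(\phi_{k-1}-h^\top x)}{p_k},$$

where terms at infinite thresholds are zero. Summation by parts gives

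$$P_{a,\beta}f=\mathbb Ef(K,x)+\sum_k\mathbb E[G(a_k-s)\,\partial f_k], \tag{7}$$

$$P_{a,\beta}(fS_{\phi,h})=\sum_k\mathbb E[g(a_k-s)(\phi_k-h^\top x)\,\partial f_k]. \tag{8}$$

Let $T$ have density $g(\cdot-s)$, and let $\phi(\cdot)$ be any Lipschitz function with $\phi(a_k)=\phi_k$. The fundamental theorem of calculus gives

$$S_{\phi,h}(k,x)=E[m(T,x)\mid T\in I_k],\qquad m(t,x)=\phi'(t)-(\phi(t)-h^\top x)\psi(t-s). \tag{9}$$

We use two kinds of direction. *Type $h$* has a unit vector $h$ and $j=0$. *Type $j$* has $h=0$ and an index $1\le j<K$.

**Lemma A.2.** *Let $a_1<\dots<a_{K-1}$ lie in $\Omega$, let $\beta\in\mathcal B$, and let $w_k(x)$ be positive integrable weights. For each type there is a unique $\phi$ such that $S=S_{\phi,h}$ satisfies*

$$\mathbb E[w_k\,\partial S_k]=1\{k=j\}\,\mathbb Ew_k\qquad(1\le k<K). \tag{10}$$

*This $S$ is tame. The piecewise linear interpolant of $\phi$, constant on $I_1$ and $I_K$, satisfies*

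$$\sup|\phi|+\sup|\phi'|+\mathrm{TV}(\phi')\lesssim1.$$

*The bounds do not depend on $K$, the spacings or the weights.*

*Proof.* **Solvability.** Put $A_k=g(a_k-s)/p_k$, $B_k=g(a_{k-1}-s)/p_k$ and $u_k=\phi_k-h^\top x$. Then

$$\partial S_k=(A_k+B_{k+1})u_k-B_ku_{k-1}-A_{k+1}u_{k+1},$$

where $B_1=A_K=0$. The coefficients sum to

$$\kappa_k(x)=E[\psi(T-s)\mid I_{k+1}]-E[\psi(T-s)\mid I_k]>0.$$

Let $\mu_k$ be the probability law on $\mathcal X$ obtained by weighting the feature law by $w_k$. Equation (10) becomes

$$(\mathcal A\phi)_k=1\{k=j\}+\int(h^\top x)\kappa_k\,d\mu_k.$$

The tridiagonal matrix $\mathcal A$ has nonpositive off-diagonal entries and positive row sums $\int\kappa_kd\mu_k$. Inspecting a smallest coordinate shows that $\mathcal A\phi\ge0$ implies $\phi\ge0$. Hence $\mathcal A$ has a nonnegative inverse. For type $h$, comparison with constant vectors gives $|\phi_k|\le\sup_{\mathcal X}|h^\top x|\lesssim1$.

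**Size for type $j$.** Consider

$$\bar\phi(t)=\Gamma+\sqrt{1+t^2}+\tfrac12|a_j|-\tfrac12|t-a_j|\ \ge\ \Gamma>0.$$

Its function $m$ in (9) drops by $1$ at $a_j$. Elsewhere,

$$-\partial_tm=-\bar\phi''+\bar\phi'\psi(t-s)+\bar\phi\,\psi'(t-s).$$

For $|t|\ge R+C$, both $\bar\phi'$ and $\psi(t-s)$ have the sign of $t$ and are bounded away from zero. Their product exceeds $\bar\phi''=(1+t^2)^{-3/2}$ when $C$ is large.

For $|t|\le R+C$, we have $|\psi(t-s)|\lesssim1$ and $1/\psi'(t-s)\lesssim1$. So some $\Gamma\lesssim1$ makes $-\partial_tm\ge0$ everywhere.

By (9), $\mathcal A\bar\phi\ge e_j$. Therefore $0\le\phi_k\le\bar\phi(a_k)\lesssim1$.

**Regularity.** Let $d_k$ be the slope of the interpolant on $I_k$, so $d_1=d_K=0$. By (9), $S(k,x)=d_k-q_k(x)$, where

$$q_k(x)=E[(\phi(T)-h^\top x)\psi(T-s)\mid I_k]\lesssim1.$$

For the end classes this uses the hazard bounds.

Put $\omega_k=|\phi_k-\phi_{k-1}|+|I_k|$ for bounded classes, and $\omega_1=\omega_K=1$. Comparing both conditional means with the value of the integrand at $a_k$ gives $|q_k-q_{k+1}|\lesssim\omega_k+\omega_{k+1}$. Thus (10) implies

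$$|d_k-d_{k+1}|\lesssim1\{k=j\}+\omega_k+\omega_{k+1}. \tag{11}$$

If $d_k>0$, let $k'>k$ be the first index with $d_{k'}\le0$. The interpolant increases on $I_k,\dots,I_{k'-1}$, so

$$\sum_{i=k}^{k'}\omega_i\le4\sup|\phi|+|\Omega|+1\lesssim1.$$

Summing (11) from $k$ to $k'-1$ gives $d_k\lesssim1$. Negative slopes are symmetric. It follows that $\sum_k\omega_k\lesssim1$. Summing (11) over all $k$ now proves the remaining claims. ∎

**Lemma A.3.** *There is a deterministic class $\mathcal F$, bounded by $O^*(1)$, that contains $0$ and every score in Lemma A.2, for every partition. With probability at least $1-N^{-3}$, all $f,f'\in\mathcal F$ satisfy*

$$|(P_N-P_0)(f-f')|\lesssim N^{-1/2}\left(\|f-f'\|_2+N^{-1/4}\right)^{1/2}.$$

*Proof.* Assign a vector $v=(l,u,z,d,\iota_0,\iota_1,\iota_2)$ to each class:

- $(a_{k-1},a_k,\phi_{k-1},d_k,1,0,0)$ for a bounded class;
- $(a_1,a_1,\phi_1,0,0,1,0)$ for the first class;
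- $(a_{K-1},a_{K-1},\phi_{K-1},0,0,0,1)$ for the last class.

On $\mathcal X$ the score equals

$$\Psi=\iota_0\{d-E[(z+d(T-l)-h^\top x)\psi(T-s)]\}+(z-h^\top x)\{\iota_1r_-(u-s)-\iota_2r_+(l-s)\}.$$

Here $T=l+(u-l)\zeta$, and $\zeta\in[0,1]$ has density proportional to $g(l+(u-l)\zeta-s)$. Differentiation shows that $\Psi$ is bounded by $O^*(1)$ and is $O^*(1)$-Lipschitz in $(v,\beta,h)$. This holds for $l,u\in\Omega$, $z,d\lesssim1$, $\iota_i\in[0,1]$, $\beta\in\mathcal B$ and $\|h\|\le1$.

Let $\mathcal F$ consist of the functions $\Psi(v(y),x,\beta,h)1_{\mathcal X}$, where $v(\cdot)$ takes values in this range and has total variation at most the $O^*(1)$ bound supplied by Lemma A.2.

Monotone functions into $[0,1]$ have $L^2$ bracketing entropy at most $C/\epsilon$ under every law [16, Theorem 2.7.5]. So $\mathcal F-\mathcal F$ has bracketing entropy $O^*(1/\epsilon)$, and its entropy integral satisfies $J(\delta)\lesssim\sqrt\delta$.

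For a class bounded by $Q$ with $L^2$ norms at most $\delta$, [16, Lemma 3.4.2] gives

$$E\sup_f\sqrt N|(P_N-P_0)f|\le CJ(\delta)\{1+QJ(\delta)/(\delta^2\sqrt N)\}.$$

This is $O^*(\sqrt\delta)$ for $\delta\ge N^{-1/4}$. By Talagrand's inequality [14, 3], outside probability $N^{-4}$ the supremum is at most twice its mean plus $C(\delta\sqrt{\log N}+Q\log N/\sqrt N)$. A union bound over dyadic $\delta$ finishes the proof. To avoid measurability questions, apply these bounds to the finitely many endpoints of brackets of size $1/N$. ∎

### A.3 Approximating the efficient scores

Call a partition *admissible* if its true thresholds $a_k^0=a(y_k)$ are strictly increasing and lie in $\Omega$. Call it *$\eta$-fine* if every class has probability at most $\eta$ after one label value is removed.

On $\mathcal E$, the observed partition is almost surely admissible and $O^*(1/N)$-fine.

There is also a deterministic admissible $N^{-8}$-fine partition. Cut at the quantiles of $Y$ whose orders are multiples of $N^{-8}/2$, dropping repetitions and cuts with $F>1-N^{-8}/2$. Any given $y$ with $\lambda\le F(y)\le1-\lambda$ may be added as a cut, replacing a cut with the same value of $F$ if there is one.

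Write $g_k^0=g(a_k^0-x^\top\beta_0)$. Let $S^0$ be the score from Lemma A.2 at $(a^0,\beta_0)$ with weights $g_k^0$.

**Lemma A.4.** *For an admissible $\eta$-fine partition with $\eta\ge N^{-8}$, we have $\|S^0-\tau\|_2^2\lesssim\eta$. Here $\tau=h^\top\ell^*$ for type $h$, and $\tau=\nu_{y_j}$ for type $j$.*

*Proof.* Form $m(Z,x)$ from the piecewise linear interpolant, and let $U=E[m\mid Y,x]$. Then $U\in h^\top\ell+\mathcal T$, and $S^0=1_{\mathcal X}E[m\mid\text{class},x]$.

Let $\tilde m=m\,1\{Z\in\Omega,x\in\mathcal X\}$. Since $P_0m^4\lesssim1$, Cauchy–Schwarz gives $\|m-\tilde m\|_2^2\lesssim N^{-8}$.

For fixed $x$, the oscillation of $\tilde m$ is $O^*(|I_k|)$ on each bounded class and $O^*(1)$ on the two end classes. Within a class, $E[\tilde m\mid Y,x]$ is constant in $Y$ except on an event of probability at most $\eta$. Conditional means minimize squared error, so

$$\|E[\tilde m\mid Y,x]-E[\tilde m\mid\text{class},x]\|_2^2\lesssim\eta\Big(2+\sum_{1<k<K}|I_k|^2\Big)\lesssim\eta.$$

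Hence $\|S^0-U\|_2^2\lesssim\eta$.

By (8) and (9), a bounded step function $f$ with $\mathbb E[g_k^0\partial f_k]=0$ for all $k$ is orthogonal to $\mathcal T$.

For type $h$ this applies to $S^0$, and so $S^0-h^\top\ell^*=(1-\Pi)(S^0-U)$.

For type $j$ it applies to $1\{Y\le y_j\}1_{\mathcal X}-S^0$, so $\|\Pi S^0-\nu_{y_j}\|_2\le N^{-8}$. Since $U\in\mathcal T$ in this case, $\|S^0-\Pi S^0\|_2\le\|S^0-U\|_2$. ∎

**Lemma A.5.** *The eigenvalues of $I$ lie between two positive constants.*

*Proof.* The upper bound follows from $I\preceq E\psi(\varepsilon)^2\,Exx^\top$.

For the lower bound, take $y$ from (C3). Then $|a(y)|\le C$, so $w=g(a(y)-x^\top\beta_0)$ has mean bounded away from zero. For a unit vector $h$, let $z=E[wh^\top x]/Ew$, which is bounded. Put $f=(h^\top x-z)1\{Y\le y\}$.

Integration by parts, as in (8), shows that $f\perp\mathcal T$ and

$$P_0(f\,h^\top\ell)=-E[w(h^\top x-z)^2].$$

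We have $E(h^\top x-z)^2\ge\lambda$. By (C2), at least half of this lower bound survives restriction to $|x^\top\beta_0|\le C$ for a large constant $C$. On that event $w$ is bounded below. Since $\|f\|_2\le C$, the norm $\|h^\top\ell^*\|_2\ge|P_0(f\,h^\top\ell)|/\|f\|_2$ is bounded below. ∎

### A.4 Exact cancellation of the threshold error

Work on $\mathcal E$ and the event of Lemma A.3, with the observed partition. For any $\beta\in\mathcal B$, put

$$b=\beta-\beta_0,\qquad \delta=N^{-1/2}+\|b\|,\qquad \Delta_k=\hat a_k(\beta)-a_k^0.$$

Let $\hat P=P_{\hat a(\beta),\beta}$ and $\hat g_k=g(\hat a_k(\beta)-x^\top\beta)$. Define the secant weights and the fitting error by

$$\bar g_k=\int_0^1g\big(a_k^0-x^\top\beta_0+t(\Delta_k-x^\top b)\big)\,dt,\qquad \rho=\max_k\mathbb E\big[\bar g_k|\Delta_k-x^\top b|\big].$$

By (7), every step function satisfies the exact identity

$$(\hat P-P_0)f=\sum_k\mathbb E[\bar g_k(\Delta_k-x^\top b)\,\partial f_k]. \tag{12}$$

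By Lemma A.1, $|g'|\lesssim g$ along each segment in the definition of $\bar g_k$. Thus

$$\mathbb E|\hat g_k-\bar g_k|+\mathbb E|g_k^0-\bar g_k|\lesssim\rho,\qquad |(\hat P-P_0)f|\lesssim\rho\ \text{ for tame }f. \tag{13}$$

Let $\tilde S$ be the score from Lemma A.2 at $(\hat a(\beta),\beta)$, with weights $\bar g_k$. Its direction depends on the data and on the unknown truth. This is harmless, because the likelihood equations hold in every direction and Lemma A.3 is uniform.

**Lemma A.6.** *Uniformly over $\beta\in\mathcal B$ and over types, $\rho\lesssim\delta$, $\|\tilde S-S^0\|_2^2\lesssim\delta$, and*

$$-P_0\tilde S=\Delta_j\mathbb E\bar g_j+P_0(\tilde S\,b^\top\ell)+O^*(\delta^2). \tag{14}$$

*The first term on the right is absent for type $h$.*

*Proof.* Since $\hat P\tilde S=0$, equations (10) and (12) give

$$-P_0\tilde S=\Delta_j\mathbb E\bar g_j-\sum_k\mathbb E[\bar g_k\,x^\top b\,\partial\tilde S_k]. \tag{15}$$

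All other threshold errors have cancelled.

For type $j$, the likelihood equations give $P_N\tilde S=0$, so $|P_0\tilde S|\lesssim N^{-1/2}$ by Lemma A.3. The sum in (15) is $O^*(\|b\|)$ by tameness. Hence $|\Delta_j|\mathbb E\bar g_j\lesssim\delta$ for every $j$, and so $\rho\lesssim\delta$.

Now replace $\bar g_k$ by $g_k^0$ in that sum. By (13), the cost is $O^*(\rho\|b\|)$. Applying (8) at the truth, in direction $(0,b)$, yields (14).

Finally, let $\Xi=\tilde S-S^0$, which is tame. Equation (10) for the two scores, together with (13), gives

$$\sum_k|\mathbb E[\bar g_k\,\partial\Xi_k]|\lesssim\rho.$$

Both threshold directions are $O^*(1)$. By (8) and (13), each of $\hat P(\Xi\tilde S)$ and $P_0(\Xi S^0)$ therefore equals

$$-\sum_k\mathbb E[\bar g_k\,h^\top x\,\partial\Xi_k]+O^*(\rho).$$

Also $P_0(\Xi\tilde S)=\hat P(\Xi\tilde S)+O^*(\rho)$ by (13). Subtracting gives $P_0\Xi^2\lesssim\rho$. ∎

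### A.5 Proof of Theorem 5.1

Let $\tau$ be a coordinate of $\ell^*$, or $\nu_y$ for the given $y$. In both cases $P_0\tau=0$. Lemma A.4, applied to the deterministic partition, supplies a fixed $f_\tau\in\mathcal F$ with $\|f_\tau-\tau\|_2^2\lesssim N^{-8}$.

Chebyshev's inequality gives $|(P_N-P_0)(f_\tau-\tau)|\le1/N$ outside probability $N^{-6}$. We intersect these $D+1$ events with the two earlier ones. The total failure probability is at most $N^{-2}$. Lemma A.3 then gives $|P_N\tau|\lesssim N^{-1/2}$, and for $S\in\mathcal F$,

$$\|S-\tau\|_2^2\lesssim\delta\quad\Longrightarrow\quad(P_N-P_0)S=P_N\tau+O^*(N^{-1/2}\delta^{1/4}). \tag{16}$$

**Coefficients.** Take type $h=e_i$. The likelihood equations for the thresholds give $h^\top\nabla\mathrm{pl}(\beta)/N=P_N\tilde S$. Lemmas A.4 and A.6 give $\|\tilde S-h^\top\ell^*\|_2^2\lesssim\delta$. By (14) and Cauchy–Schwarz,

$$P_0\tilde S=-h^\top Ib+O^*(\delta^{3/2}).$$

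Combining this with (16), uniformly on $\mathcal B$,

$$\left\|N^{-1}\nabla\mathrm{pl}(\beta_0+b)-P_N\ell^*+Ib\right\|\lesssim N^{-1/2}\delta^{1/4}+\delta^{3/2}. \tag{17}$$

Let $\Lambda_1=D^Ce^{C\sqrt{\log N}}$ dominate the factors in (17) and in $\|P_N\ell^*\|\lesssim N^{-1/2}$. Put $r=\Lambda_1^2N^{-1/2}$. For large $N$, the ball of radius $r$ about $\beta_0$ lies in $\mathcal B$, and $\Lambda_1\sqrt r$ is small.

Lemma A.5 and (17) then show that $b^\top\nabla\mathrm{pl}(\beta_0+b)<0$ whenever $\|b\|=r$. By concavity, maximizers exist and all lie inside this ball. Evaluating (17) at a maximizer proves (4).

**Conditional distribution.** At $\hat\beta$ we have $\rho\lesssim N^{-1/2}$. This proves (5) at the cuts, since $P(x\notin\mathcal X)\le N^{-16}$. Between consecutive observed labels, and beyond the extreme ones, the estimate is constant and $F$ changes by $O^*(1/N)$. This proves (5) for all $y$.

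**Thresholds.** On $\mathcal E$ there is an index $1\le j<K$ with $y_j\le y<y_{j+1}$, and $F(y)-F(y_j)\lesssim1/N$. Hence $\|\nu_y-\nu_{y_j}\|_2^2\lesssim1/N$.

The density $f_Z$ is Lipschitz, and it is bounded below near the bounded point $a(y)$. Therefore

$$|a(y)-a_j^0|\lesssim1/N,\qquad \mathbb E\bar g_j=f_Z(a(y))+O^*(N^{-1/2}).$$

Take type $j$ at $\beta=\hat\beta$. Then $P_N\tilde S=0$ and $\|\tilde S-\nu_y\|_2^2\lesssim N^{-1/2}$. Equations (14) and (16) give

$$\Delta_j\mathbb E\bar g_j=P_N\nu_y-P_0(\nu_y\ell)^\top(\hat\beta-\beta_0)+O^*(N^{-5/8}).$$

Substituting (4) and dividing by $\mathbb E\bar g_j$ proves (6). ∎

### A.6 Proofs of Theorems 5.2 and 5.3

Each coordinate of $\ell^*$ is within $L^2$ distance $O^*(N^{-4})$ of a function bounded by $O^*(1)$. Together with Lemma A.5, this verifies the Lindeberg condition for any fixed number of standardized contrasts of $\sqrt NP_N\ell^*$. Part 1 of Theorem 5.2 now follows from (4).

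Subtracting (17) at $\hat\beta$ from (17) at $\hat\beta+N^{-1/2}e_i$ gives $\|\hat I-I\|\lesssim N^{-1/8}$. This proves part 2.

Integrating (17) gives, uniformly for $\|b\|\le r$,

$$\mathrm{pl}(\beta_0+b)-\mathrm{pl}(\beta_0)=N\left(b^\top P_N\ell^*-\tfrac12b^\top Ib\right)+O^*(N^{-1/8}).$$

The radial argument above also places the constrained maximizers in this ball, and the maximizers of the quadratic lie there too. Up to $o_P(1)$, the likelihood ratio statistic is thus the squared norm of a projection of $\sqrt NI^{-1/2}P_N\ell^*$ onto a deterministic $q$-dimensional subspace. This proves part 3.

For Theorem 5.3, apply (4), or (6), to every block and to the full sample. The linear terms of the blocks average exactly to the linear term of the full sample. A union bound gives the stated inequality. Finally, $n^{-5/8}\le N^{-1/2-5\gamma/8}$ when $M\le N^{1/5-\gamma}$, and $\Lambda=N^{o(1)}$ when $D=N^{o(1)}$. ∎
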